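# Aggregation of Convex Ratios on Polytopes

Claude

*Autonomous unpublished manuscript*

The linear scalarization of a multiobjective problem with convex ratios is a weighted sum of $m$ functions $f^2/g$, where $f$ is nonnegative and convex and $g$ is positive and concave. Suppose that each denominator varies by a factor of at most $\kappa$ on an $n$-dimensional feasible polytope. We ask how many freely chosen convex ratios are needed, in the worst case, to reproduce the sum within a factor $K$ on the whole polytope.

For $n\ge3$ the answer is $1$ if $K\ge\kappa$ and exactly $m$ if $K<\kappa$. For $n=2$ and fixed $K<\kappa$ it is linear in $m$. For $n=1$ and $K>1$ it is bounded independently of $m$ and $\kappa$. If the given denominators are affine, $n\ge2$, $\kappa\ge2$ and $K=1+\varepsilon$ with $0<\varepsilon\le1/(12n)$, the answer is $\min\{m,(\log\kappa/\sqrt\varepsilon)^n\}$, up to factors depending only on the polytope.

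*Key Words:* fractional programming, convex ratios, linear scalarization, sparsification

## 1. INTRODUCTION

G. Wanka and R. I. Boţ [11] constructed a dual for the multiobjective problem whose objectives are the convex ratios $f_i^2/g_i$ of Bector [2]. Their construction passes through the weighted sum of the objectives, a problem studied earlier by Scott and Jefferson [9]. Every ratio in this sum contributes two conjugate functions and a block of variables to the dual. The number of ratios, however, depends on how the sum is written. For example, ratios with a common denominator add up to a single convex ratio.

We ask how far such aggregation can be carried when the denominators differ and a relative error is tolerated. Replacing every denominator by a constant leaves one ratio, at the price of the factor $\kappa$ by which the denominators vary. On every polytope of dimension at least three, we show that any better factor makes it impossible, in the worst case, to save even one ratio. Affine denominators behave differently. For them we determine the order of the required number in dimension at least two, both for small errors and for sufficiently large ones.

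To our knowledge this question has not been considered in fractional programming. The closest work concerns sparsification, where one keeps a few of the given summands and changes their weights. Bounds independent of $m$ are known for squares of linear forms [1], for seminorms and their squares [4], and for sums in finite-dimensional convex cones [8]. Jambulapati, Lee, Liu and Sidford [5, Section 1.3] show that asymmetric summands can prevent sparsification. Such examples exclude only reweighting and do not settle our question, since any sum of squares of nonnegative convex functions is already one convex ratio. Our lower bounds allow arbitrary new numerators and denominators. They use widely separated scales, an obstacle to sparsification that is discussed informally in [5, Section 1.3.1].

Section 2 defines the numbers to be estimated. In Section 3 we construct scalarized problems for which the unknown numerators can be eliminated. Sections 4 and 5 apply this construction to concave and to affine denominators, respectively. Section 6 treats one variable, where approximate aggregation is always possible although exact aggregation is not.

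## 2. PROBLEM FORMULATION

Let
$$\mathcal A=\{x\in\mathbb R^n:\ell_j(x)\ge0,\ j=1,\dots,l\}$$
be bounded with nonempty interior. The affine functions $\ell_j$ define its facets and have maximum $1$ on $\mathcal A$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $\mathcal A$. We write $a_+=\max\{a,0\}$.

**Definition 2.1.** A *convex ratio* is a function $f^2/g$ on $\mathcal A$, where $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\to\mathbb R$ is concave, and $f\ge0$, $g>0$ on $\mathcal A$. The *spread* of $g$ is $\max_{\mathcal A}g/\min_{\mathcal A}g$.

Replacing $f$ by $f_+$, we assume $f\ge0$ everywhere. It suffices to construct a numerator on an open convex neighbourhood of $\mathcal A$, because its restriction to $\mathcal A$ is then Lipschitz and has a finite convex extension.

We consider
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\left(\frac{f_1^2(x)}{g_1(x)},\dots,\frac{f_m^2(x)}{g_m(x)}\right)$$
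and its scalarized objectives $F=\sum_{i=1}^m\lambda_if_i^2/g_i$, where all $\lambda_i>0$.

**Definition 2.2.** For $K\ge1$, a *$K$-aggregate of $F$ of size $N$* is a sum $G$ of $N$ convex ratios such that
$$F\le G\le KF\quad\text{on }\mathcal A.$$

Equivalently, $\min F\le\min G\le K\min F$ under every consistent system of additional linear constraints.

**Definition 2.3.** We denote by $N(m,K,\kappa)$ the least $N$ such that every scalarized objective with $m$ denominators of spread at most $\kappa$ has a $K$-aggregate of size $N$. Restricting the given denominators to be affine defines $N_{\rm aff}(m,K,\kappa)$.

In both cases the denominators of the aggregate are arbitrary positive concave functions. Clearly $N_{\rm aff}\le N\le m$.

The Euclidean norm of a vector of nonnegative convex functions is convex. Hence
$$\sum_i\lambda_i\frac{f_i^2}{g}=\frac{f^2}{g},\qquad f=\Big(\sum_i\lambda_if_i^2\Big)^{1/2},\tag{1}$$
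is a single convex ratio. Replacing each $g_i$ by $\min_{\mathcal A}g_i$ therefore gives
$$N(m,K,\kappa)=1\qquad\text{for }K\ge\kappa.\tag{2}$$

## 3. THE AUXILIARY SCALAR PROBLEMS

Fix denominators $g_1,\dots,g_m$, a convex function $\rho:\mathbb R^n\to\mathbb R$ and a vector $v$ such that $\rho(x+sv)=\rho(x)+s$ for all $x,s$. Put
$$Z=\{x\in\mathcal A:\rho(x)\le0\},\qquad \Gamma=\{x\in\operatorname{int}\mathcal A:\rho(x)=0\},$$
and suppose that $\Gamma$ contains a point $p$. For $0<\tau<1$ define
$$\sigma_i=\tau^{2(m+1-i)},\qquad \lambda_i=\tau^{-i},\qquad F_\tau=\sum_{i=1}^m\lambda_i\frac{(\rho-\tau\sigma_i)_+^2}{g_i}.$$

**Lemma 3.1.** *For $x\in\Gamma$, $s>0$ and $i=1,\dots,m$,*
$$\lim_{\tau\downarrow0}\frac{F_\tau(x+s\sigma_iv)}{\lambda_is^2\sigma_i^2}=\frac1{g_i(x)}.$$

*Proof.* At the point in question $\rho=s\sigma_i$. For $j>i$ we have $\tau\sigma_j\ge\sigma_i/\tau$, so the $j$th summand vanishes for small $\tau$. For $j<i$ its contribution to the quotient is $O(\tau)$. The $i$th contribution is $(1-\tau/s)_+^2/g_i(x+s\sigma_iv)$. ∎

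Each denominator is thus visible on its own scale, and an aggregate must serve all these scales with the same denominators.

**Lemma 3.2.** *Suppose that every $F_\tau$ has a $K$-aggregate of size $N$. Then there are positive concave functions $\psi_1,\dots,\psi_N$ on $\operatorname{int}\mathcal A$, with $\psi_k(p)=1$, and functions $w_{ik}:\Gamma\to[0,\infty)$ such that*
$$\frac1{g_i(x)}\le\sum_{k=1}^N\frac{w_{ik}(x)}{\psi_k(x)}\le\frac K{g_i(x)}\qquad(x\in\Gamma,\ i=1,\dots,m).\tag{3}$$
*Moreover, for $x,y\in\Gamma$,*
$$w_{ik}(x)\le w_{ik}(y)\quad\text{if }x=\theta y+(1-\theta)z\text{ with }z\in Z,\ 0<\theta<1.\tag{4}$$
*If $\rho$ is affine, all the $w_{ik}$ are constant.*

*Proof.* Write the aggregates as $\sum_k\varphi_{k,\tau}^2/\psi_{k,\tau}$, scaled so that $\psi_{k,\tau}(p)=1$. By concavity and positivity, the $\psi_{k,\tau}$ are bounded above and away from zero on each compact subset of $\operatorname{int}\mathcal A$, uniformly in $\tau$. A pointwise bounded sequence of concave functions on an open convex set has a locally uniformly convergent subsequence [7, Theorem 10.9]. Hence, along some sequence $\tau\downarrow0$, they converge locally uniformly to positive concave functions $\psi_k$.

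For fixed $x\in\Gamma$ and $s>0$, the numbers
$$\frac{\varphi_{k,\tau}^2(x+s\sigma_iv)}{\lambda_is^2\sigma_i^2}$$
are eventually bounded, by Lemma 3.1. Let $q_{ik}(x,s)$ be their limit along one fixed free ultrafilter on the chosen sequence. Then (3) holds with $q_{ik}(x,s)$ in place of $w_{ik}(x)$.

Since $F_\tau$ vanishes on $Z$, so does every $\varphi_{k,\tau}$. For $x,y,z,\theta$ as in (4), convexity therefore gives
$$\varphi_{k,\tau}(x+\theta s\sigma_iv)\le\theta\,\varphi_{k,\tau}(y+s\sigma_iv),$$
and consequently
$$q_{ik}(x,\theta s)\le q_{ik}(y,s).$$
The choice $x=y=z$ shows that $q_{ik}(x,s)$ is nondecreasing in $s$. It is also bounded by $K\psi_k(x)/g_i(x)$. Its limit $w_{ik}(x)$ as $s\to\infty$ satisfies (3) and (4).

If $\rho$ is affine, every segment in $\Gamma$ can be prolonged within $\Gamma$ at both ends, so (4) applies in both directions. ∎

## 4. AGGREGATION FOR CONCAVE DENOMINATORS

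We now show that the threshold in (2) is exact.

**THEOREM 4.1.** *Let $n\ge3$ and $K,\kappa\ge1$. For every $m$,*
$$N(m,K,\kappa)=\begin{cases}1,&K\ge\kappa,\\ m,&K<\kappa.\end{cases}$$

*Proof.* Let $K<\kappa$ and choose $\eta>0$ with $(1+\eta)K<\kappa$. Place the origin in the relative interior of a face of dimension $n-2$. In suitable coordinates, $\mathcal A$ is contained in $\{x_1\ge0,\ x_2\ge0\}$ and coincides with this set near the origin. Take $\rho(x)=x_3$.

List the subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_J$. For large $L$, the points
$$x^j=(L^{-j},L^{j-J-1},0,\dots,0),\qquad j=1,\dots,J,$$
belong to $\Gamma$. The functions
$$b_j(x)=1+\frac\eta2\big(L^jx_1+L^{J+1-j}x_2\big)$$
are at least $1$ on $\mathcal A$ and satisfy $b_j(x^j)=1+\eta$. If $\eta L\ge2\kappa$, they also satisfy $b_j(x^{j'})\ge\kappa$ for $j'\ne j$. Define
$$g_i=\min\Big\{\kappa,\ \min_{j:\,i\in S_j}b_j\Big\}.$$
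These are concave functions with values in $[1,\kappa]$ on $\mathcal A$. We have $g_i(x^j)=1+\eta$ for $i\in S_j$, and $g_i(x^j)=\kappa$ otherwise.

Apply Lemma 3.2 with $N=N(m,K,\kappa)$. The vectors $y^j\in\mathbb R^m$ given by $y_i^j=\sum_kw_{ik}/\psi_k(x^j)$ lie in the column space of the constant matrix $(w_{ik})$. By (3),
$$y_i^j\ge\frac1{1+\eta}\quad(i\in S_j),\qquad y_i^j\le\frac K\kappa\quad(i\notin S_j).$$
If $N<m$, some $z\ne0$ is orthogonal to all the $y^j$. Choose $S_j=\{i:z_i>0\}$, and let $S_{j'}$ be its complement. Then
$$0=\langle z,y^j-y^{j'}\rangle\ge\Big(\frac1{1+\eta}-\frac K\kappa\Big)\sum_i|z_i|>0,$$
a contradiction. ∎

The final step is the classical dimension argument for sign patterns (cf. [12]). In the plane we use monotonicity instead.

**THEOREM 4.2.** *If $n=2$ and $1\le K<\kappa$, then*
$$N(m,K,\kappa)\ge\Big(\frac1K-\frac1\kappa\Big)m.$$

*Proof.* Choose coordinates such that $\mathcal A\subset\{x_1\ge0\}$ and $(t,0)\in\operatorname{int}\mathcal A$ for $0<t\le1$. For $0<\eta<1/\kappa$ take
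$$\rho(x)=x_2,\qquad g_i(x)=\min\{\kappa,1+\eta^{-2i}x_1\},\qquad t_j=\eta^{2j+1}\quad(0\le j\le m).$$
Then $g_i(t_i,0)\le1+\eta$ and $g_i(t_{i-1},0)=\kappa$.

Apply Lemma 3.2 with $N=N(m,K,\kappa)$. Concavity and positivity imply that $h_k(t)=(1-t)/\psi_k(t,0)$ is nonincreasing on $(0,1)$. Thus
$$d_{ik}=\frac{h_k(t_i)-h_k(t_{i-1})}{h_k(t_m)}$$
satisfies $d_{ik}\ge0$ and $\sum_id_{ik}\le1$. From (3) we obtain $w_{ik}h_k(t_m)\le K$ and
$$K\sum_kd_{ik}\ge\sum_kw_{ik}\big(h_k(t_i)-h_k(t_{i-1})\big)\ge\frac{1-\eta}{1+\eta}-\frac K\kappa.$$
Sum over $i$ and let $\eta\downarrow0$. ∎

*Remark 4.1.* The examples use weights of very different sizes and exploit the relative error near the zeros of $F_\tau$. The theorems concern the representation of the objective on all of $\mathcal A$, not the cost of finding one minimizer.

## 5. AGGREGATION FOR AFFINE DENOMINATORS

Affine denominators can be rounded to a geometric grid, a familiar device in multiobjective approximation (cf. [6]). Unbiased rounding makes the error quadratic in the mesh size. Indeed, let $0<\varepsilon\le1$, and let $\hat g$ be a random function with finitely many possible values, $\mathbb E\hat g=g$ and $|\hat g/g-1|\le\sqrt\varepsilon/2$. The identity $(1+u)^{-1}=1-u+u^2/(1+u)$ gives
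$$\frac1g\le\mathbb E\frac1{\hat g}\le\frac{1+\varepsilon}g.\tag{5}$$

We shall also use a consequence of the Farkas and Carathéodory theorems: an affine function with minimum $0$ on $\mathcal A$ is a nonnegative combination of $n$ of the $\ell_j$.

**THEOREM 5.1.** *For $n\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1$,*
$$N_{\rm aff}(m,1+\varepsilon,\kappa)\le C\Big(\frac{\log\kappa}{\sqrt\varepsilon}\Big)^n.$$
*The denominators of the aggregate can be chosen affine and depending only on $\mathcal A$, $\kappa$ and $\varepsilon$.*

*Proof.* Scale a given denominator so that $\min_{\mathcal A}g=1$. Then
$$g=1+\sum_{j\in I}\mu_j\ell_j,\qquad |I|=n,\quad 0\le\mu_j\le\kappa-1.$$
Put $\delta=\sqrt\varepsilon/(2n)$. Round each $1+\mu_j$ randomly to the adjacent integer powers of $1+\delta$, preserving its mean. The resulting affine function satisfies
$$|\hat g-g|\le\delta\sum_{j\in I}(1+\mu_j)\ell_j\le\delta(n+g-1)\le n\delta g$$
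on $\mathcal A$, so (5) applies. Over all $g$, at most $\binom ln(2+\log\kappa/\log(1+\delta))^n$ functions $\hat g$ occur. Multiply (5) by $\lambda_if_i^2$, sum over $i$, and collect equal denominators by (1). ∎

For the converse we need many distinguishable affine denominators. We use a flag of faces, as in the study of volume growth in the Hilbert geometry of a polytope (cf. [10]).

Fix faces $\mathcal F_0\subset\dots\subset\mathcal F_n=\mathcal A$ with $\dim\mathcal F_j=j$, and a point $p_j$ in the relative interior of each $\mathcal F_j$. These points are affinely independent. Put $p=p_n$ and define affine coordinates $\xi_j$ by
$$x=p+\sum_{j=0}^{n-1}\xi_j(x)(p_j-p).$$

**Lemma 5.1.** *There is $L\ge1$, depending only on these choices, with the following property. If*
$$\beta_n=1,\qquad\beta_j\ge nL\beta_{j-1}\quad(1\le j\le n),\qquad\beta_0\ge(n+1)L/\kappa,\tag{6}$$
*then the affine function with $g(p_j)=\beta_j$ is positive on $\mathcal A$ and has spread at most $\kappa$.*

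*Proof.* Put $e_0=1$. For $k\ge1$ choose an affine function $e_k$ that is nonnegative on $\mathcal A$, vanishes on $\mathcal F_{k-1}$ and equals $1$ at $p_k$. Let $L$ bound all the $e_k$ on $\mathcal A$. Then $g=\sum_k\mu_ke_k$, where
$$\mu_j=\beta_j-\sum_{k<j}\mu_ke_k(p_j).$$
Induction using (6) gives $0\le\mu_j\le\beta_j\le1$. Hence $\beta_0\le g\le(n+1)L$ on $\mathcal A$. ∎

For $\log\kappa>C_0$, with a suitable $C_0$, the vectors $(\log\beta_0,\dots,\log\beta_{n-1})$ satisfying (6) form a translate $\Sigma_\kappa$ of a fixed $n$-simplex dilated by $\log\kappa-C_0$.

**THEOREM 5.2.** *Let $n\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1/(12n)$. Then*
$$N_{\rm aff}(m,1+\varepsilon,\kappa)=m\qquad\text{whenever }m\le c\Big(\frac{\log\kappa}{\sqrt\varepsilon}\Big)^n.$$
*Consequently, for all $m$ it equals $\min\{m,(\log\kappa/\sqrt\varepsilon)^n\}$ up to factors depending only on $\mathcal A$.*

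*Proof.* Consider the vectors $(\log g(p_j))_{j<n}$, where $g$ is positive and affine, has spread at most $\kappa$, and satisfies $g(p)=1$. They form a set containing a fixed neighbourhood of $0$ and, for large $\kappa$, the simplex $\Sigma_\kappa$. Its volume is therefore at least $c(\log\kappa)^n$. By comparing volumes with a maximal separated subset, we can choose, for $m$ in the stated range, functions $g_1,\dots,g_m$ whose vectors have mutual $\ell_\infty$-distances at least $10\sqrt{n\varepsilon}$.

Apply Lemma 3.2 with $N=N_{\rm aff}(m,1+\varepsilon,\kappa)$ and
$$\rho=\max_{j<n}(-\xi_j),\qquad v=\sum_{j<n}(p-p_j).$$
Since $n\ge2$, the points $x_j(t)=tp+(1-t)p_j$, $0<t\le1$, lie in $\Gamma$ for every $j<n$. By concavity, the limits
$$a_{kj}=\lim_{t\downarrow0}\psi_k(x_j(t))\in[0,\infty)$$
exist and satisfy $\psi_k(x_j(t))\ge t+(1-t)a_{kj}$.

Fix $i$. By (4), $w_{ik}$ has a constant value $w_k^j$ on the open segment from $p$ to $p_j$, and
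$$w_k^j\le w_k:=w_{ik}(p).$$
Using (3) at $p$ and letting $t\uparrow1$ along this segment, we get
$$1\le\sum_kw_k^j\le\sum_kw_k\le1+\varepsilon.\tag{7}$$

Put $\gamma_{kj}=a_{kj}/g_i(p_j)$. We use (3) twice more, first as $t\downarrow0$ and then at the parameter with $t=(1-t)g_i(p_j)$. At the latter point $g_i=2t$ and $\psi_k\ge t(1+\gamma_{kj})$. This yields
$$\sum_k\frac{w_k^j}{\gamma_{kj}}\le1+\varepsilon,\qquad \sum_k\frac{2w_k^j}{1+\gamma_{kj}}\ge1.\tag{8}$$
Here terms with $w_k^j=0$ are omitted, and the remaining $\gamma_{kj}$ are necessarily positive.

Let $D(\gamma)=((1-\gamma)/(1+\gamma))^2$, which lies in $[0,1]$ for $\gamma\ge0$. For $\gamma>0$,
$$D(\gamma)\le\frac{(1-\gamma)^2}{\gamma(1+\gamma)}=1+\frac1\gamma-\frac4{1+\gamma}.$$
Thus (7) and (8) give $\sum_kw_k^jD(\gamma_{kj})\le2\varepsilon$. The differences $w_k-w_k^j$ are nonnegative with sum at most $\varepsilon$, so
$$\sum_kw_k\sum_{j<n}D(\gamma_{kj})\le3n\varepsilon.$$

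As $\sum_kw_k\ge1$, a single index $k=k(i)$ satisfies $D(\gamma_{kj})\le3n\varepsilon\le1/4$ for all $j<n$. Hence
$$|\log a_{kj}-\log g_i(p_j)|=2\operatorname{artanh}\sqrt{D(\gamma_{kj})}\le\tfrac83\sqrt{3n\varepsilon}<5\sqrt{n\varepsilon}.$$
By the separation of the $g_i$, the map $i\mapsto k(i)$ is injective. Therefore $N\ge m$.

The last assertion follows from Theorem 5.1 and monotonicity in $m$. ∎

When sufficiently large errors are allowed, the exponent drops from $n$ to $n-1$.

**THEOREM 5.3.** *Let $n\ge2$ and $2\le K\le\kappa$.*

(1) *If $m\le c(\log\kappa/\log K)^{n-1}$, then $N_{\rm aff}(m,K,\kappa)=m$.*

(2) *If $K\ge C(\log\kappa)^n$, then $N_{\rm aff}(m,K,\kappa)\le C(\log\kappa/\log K)^{n-1}$ for all $m$.*

*Proof.* (1) By decreasing $c$ we may assume that $\log\kappa/\log K$ is large. Put $M=C_1\log K$, with $C_1$ fixed below. The projection of $\Sigma_\kappa$ onto its last $n-1$ coordinates contains a cube of side at least $c_1\log\kappa$. We can thus choose $\beta^1,\dots,\beta^m$ satisfying (6) so that the vectors $(\log\beta_j^i)_{j=1}^{n-1}$ are distinct points of $M\mathbb Z^{n-1}$. Let $g_i$ be the corresponding affine functions.

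Take $\rho=-\xi_0$. The points
$$x^i=\frac1{S_i}\sum_{j=1}^n\frac{p_j}{\beta_j^i},\qquad S_i=\sum_{j=1}^n\frac1{\beta_j^i},$$
lie in $\Gamma$. By Lemma 3.2, there is an $m\times m$ matrix of rank at most $N_{\rm aff}(m,K,\kappa)$ whose $(i,i')$ entry lies between $1/g_i(x^{i'})$ and $K/g_i(x^{i'})$.

Multiply row $i$ by $\pi_i=(\beta_1^i\cdots\beta_n^i)^{1/n}$ and column $i'$ by $n/(\pi_{i'}S_{i'})$. Up to a factor in $[1,K]$, the entry becomes the geometric mean of the numbers $\beta_j^i/\beta_j^{i'}$, $1\le j\le n$, divided by their arithmetic mean. The diagonal entries are therefore at least $1$.

If the two lattice points differ by $Mz$, the logarithms of these numbers have range at least $M\|z\|_\infty$, because the last one is $0$. The entry is then at most $nKe^{-M\|z\|_\infty/n}$. For a sufficiently large $C_1$, the sum of these bounds over $z\ne0$ is less than $1$ for all $K\ge2$. The matrix is strictly diagonally dominant, so its rank is $m$.

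(2) All given denominators are positive on $\mathcal A'=p+(1+1/\kappa)(\mathcal A-p)$. The facet functions $\ell_j'=\ell_j+\ell_j(p)/\kappa$ of $\mathcal A'$ take values in $[c/\kappa,2]$ on $\mathcal A$.

Fix $y\in\mathcal A$ with $F(y)>0$. Let $a_i$ be an affine minorant of $f_i$ that is exact at $y$, and put
$$r_i=\frac{f_i(y)}{g_i(y)},\qquad a=\sum_i\lambda_ir_ia_i,\qquad b=\sum_i\lambda_ir_i^2g_i.$$
By the Cauchy–Schwarz inequality, $a_+^2/b\le F$ on $\mathcal A'$, with equality at $y$.

If $\min_{\mathcal A'}a\le0$, put $\theta=-\min_{\mathcal A'}(a/b)$ and $e=a+\theta b$, so that $\min_{\mathcal A'}e=0$. Otherwise, write $a$ as a nonnegative combination of the $\ell_j'$, let $e$ be its largest term at $y$, and put $\theta=0$. In both cases $e$ is a nonzero nonnegative combination of $n$ facet functions. The function
$$\frac{(e-\theta b)_+^2}{b}=\frac{\varphi^2}{e},\qquad\text{where }\varphi=b\,\chi(e/b),\quad\chi(u)=(u-\theta)_+\sqrt u,$$
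is at most $F$ on $\operatorname{int}\mathcal A'$ and at least $F(y)/l^2$ at $y$. Since $\chi$ is convex on $[0,\infty)$, its perspective is convex, and hence so is $\varphi$.

Rescale $e$ and $\varphi$, preserving the ratio, so that the largest coefficient of $e$ is $1$. With $B=K^{1/(2n)}$, round its $n$ coefficients up to the grid $\{B^{-r}:r=0,\dots,\lceil\log_B\kappa\rceil\}$. The result satisfies $e\le\hat e$ on $\mathcal A'$ and $\hat e\le Be+2n/\kappa\le CBe$ on $\mathcal A$. As one coefficient equals $1$, the number of possible $\hat e$ is
$$N\le C(\log\kappa/\log K)^{n-1}.$$

For each $\hat e$ that occurs, let $\hat\varphi$ be the supremum of the associated functions $\varphi$ as $y$ varies. It is convex, and $\hat\varphi^2\le F\hat e$ on $\operatorname{int}\mathcal A'$. On $\mathcal A$ we obtain
$$\frac F{CB}\le\sum_{\hat e}\frac{\hat\varphi^2}{\hat e}\le NF.$$
If the constant in the hypothesis is large enough, then $CBN\le C_2K^{1-1/(2n)}\le K$. ∎

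*Remark 5.1.* For fixed $K>1+1/(12n)$ and $\kappa\to\infty$, these results place $\sup_mN_{\rm aff}(m,K,\kappa)$ between the orders $(\log\kappa)^{n-1}$ and $(\log\kappa)^n$. We have not determined the order in this intermediate range.

*Remark 5.2.* For the numerators $f_i^2(x)=x^TQ_ix$ and affine denominators of [11, Section 6], the dependence on $\varepsilon$ is much milder. The proof of Theorem 5.1 with $\varepsilon=1/4$ divides the scaled denominators into at most $C(\log\kappa)^n$ classes, each having a common $\hat g$ with $|1-g_i/\hat g|\le1/3$. Replacing $1/g_i$ by $\hat g^{-1}\sum_{r=0}^{d-1}(1-g_i/\hat g)^r$ causes a relative error of at most $3^{-d}$. The modified ratios of one class lie in a vector space of dimension $\binom{n+d+1}n$. By Carathéodory's theorem, $C(\log\kappa\,\log(2/\varepsilon))^n$ of the given ratios, suitably reweighted, form a $(1+\varepsilon)$-aggregate whenever $\kappa\ge2$ and $0<\varepsilon\le1$.

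## 6. A SPECIAL CASE

Let $n=1$. We use two standard facts.

(a) A product of nonnegative convex functions is convex if the factors are all nonincreasing or all nondecreasing.

(b) If $a,b$ are linearly independent affine functions and $b>0$ on an interval, then $\varphi$ is convex in $x$ if and only if $\varphi/b$ is convex in the variable $a/b$. This is the projective substitution of Charnes and Cooper [3].

First we show that in one variable concave denominators give no more ratios than affine ones.

**Lemma 6.1.** *Every convex ratio on a compact interval $I$ can be written as $\varphi^2/b$, where $\varphi\ge0$ is convex and $b>0$ is affine on $I$.*

*Proof.* Let $f/g$ attain its minimum $r$ at $x_0$. If $r>0$, separation gives an affine $b$ with $g\le b\le f/r$ on $I$. If $r=0$, take an affine majorant $b$ of $g$ that is exact at $x_0$. In either case both $f/b$ and $(g/b)^{-1/2}$ attain their minimum at $x_0$.

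In the variable of (b), both functions are convex. Their product is convex on each side of $x_0$ by (a), and it has its minimum at $x_0$, so it is convex throughout. By (b), $\varphi=f\sqrt{b/g}$ is convex in $x$. ∎

**THEOREM 6.1.** *For $n=1$, $0<\varepsilon\le1$ and all $m,\kappa$,*
$$N(m,1+\varepsilon,\kappa)\le C\varepsilon^{-1/2}\log(2/\varepsilon).$$

*Proof.* Choose $I=[\alpha,\omega]$ containing $\mathcal A$ in its interior, with all denominators positive on $I$. Write each weighted summand $F_i$ as $\varphi^2/b$ by Lemma 6.1, and let $r=\min_I\varphi/b$. If $r=0$, put $h=\varphi$. Otherwise replace $(\varphi,b)$ by $(r\varphi,r^2b)$ and put $h=\varphi-b$. Each summand then has one of the forms
$$\frac{h^2}b\qquad\text{or}\qquad\frac{(b+h)^2}b=b+2h+\frac{h^2}b,\tag{9}$$
where $h\ge0$ is convex and has a zero in $I$. Split $h=h_L+h_R$ into its parts to the left and right of this zero. Both are convex, and $h_Lh_R=0$.

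Substitute $t=(x-\alpha)/(\omega-x)\in(0,\infty)$ and divide all these functions by $\omega-x$. By (b), this preserves convexity and the forms (9). Now $b=p+qt$ with $p,q>0$. Since originally $h_L(\omega)=h_R(\alpha)=0$, the function $h_L$ is convex and nonincreasing in $t$, while $h_R/t$ is convex and nonincreasing in $1/t$.

By (a), $h_L^2/b$ is a convex ratio with denominator $1$. If $b'$ is another affine function with positive coefficients, then
$$\frac{h_R^2}b\qquad\text{and}\qquad\frac{t\,h_R^2}{bb'}\tag{10}$$
are convex ratios with denominator $t$. Indeed, their numerators are the squares of
$$t\,(h_R/t)(b/t)^{-1/2}\qquad\text{and}\qquad t\,(h_R/t)(b/t)^{-1/2}(b'/t)^{-1/2},$$
which are convex by (a), applied in the variable $1/t$, and (b). In particular, $h^2/b$ requires only the denominators $1$ and $t$.

It remains to treat summands of the second form. Rescale $t$ so that their coefficients satisfy $\sum p_i=\sum q_i=P$. Then $F\ge P(1+t)$. Put $\delta=\varepsilon/30$ and $T=\delta^{-3}$, and consider such a summand with $q<\delta^4p$. For $t\ge T$ we have $b\le2\delta^3pt$. We replace $F_i$ by a function $G_i$ as follows.

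*Case 1: $h_L(T)\ge b(T)/\delta$.* Put $G_i=h^2/b$. For $t\le T$ we have $h\ge b/\delta$, so $b+2h\le3\delta F_i$. For $t\ge T$,
$$b+2h\le\delta\frac{h^2}b+\frac{2b}\delta\le\delta F_i+4\delta^2pt.$$

*Case 2: $h_L(T)<b(T)/\delta$.* Put $b'=p(1+\delta^4t)$ and
$$G_i=\frac{(b'+h)^2}{b'}+h_R^2\Big(\frac1b-\frac1{b'}\Big).$$
Since $b'-b$ is a positive multiple of $t$, (10) shows that $G_i$ requires only the denominators $1+\delta^4t$ and $t$. Moreover,
$$F_i-G_i=\frac{h_L^2}b\Big(1-\frac b{b'}\Big)-(b'-b).$$
The first term is at most $\delta F_i$ for $t\le T$, and at most $b/\delta^2\le2\delta pt$ for $t\ge T$. Also $0\le b'-b\le\delta^4pt$.

In both cases $|F_i-G_i|\le3\delta F_i+4\delta pt$. Exchanging the endpoints of $I$ treats $p<\delta^4q$, with error at most $3\delta F_i+4\delta q$. Leaving all other summands unchanged, we obtain a function $G$ with
$$|F-G|\le3\delta F+4\delta P(1+t)\le7\delta F.$$

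The denominators of $G$ are $1$, $t$ and functions $1+\mu t$ with $\delta^4\le\mu\le\delta^{-4}$. Round each $\mu$, preserving its mean, to the adjacent integer powers of $1+\sqrt\delta/2$. By (1) and (5), this leaves $O(\delta^{-1/2}\log(1/\delta))$ ratios and costs a factor $1+\delta$. Since
$$\frac{(1+\delta)(1+7\delta)}{1-7\delta}\le1+\varepsilon,$$
dividing by $1-7\delta$ and returning to the variable $x$ completes the proof. ∎

We do not know the optimal dependence on $\varepsilon$ in Theorem 6.1. The last theorem shows that at $\varepsilon=0$ no bound independent of $m$ survives.

**THEOREM 6.2.** *For $n=1$ and $\kappa>1$, we have $N_{\rm aff}(m,1,\kappa)=N(m,1,\kappa)=m$.*

*Proof.* Take $\mathcal A=[-1,1]$. Let $J(h)$ be the right derivative of $h$ at $0$ minus its left derivative, and define the linear functional
$$\Lambda(R)=R(1)+R(-1)-2J(R).$$
Let $R=f^2/g$ be a nonzero convex ratio. If $f(0)=0$, then $J(R)=0$ and $\Lambda(R)>0$. Otherwise, up to a positive multiple of $R$, we may assume $f(0)=g(0)=1$. Then $J(R)=2J(f)-J(g)$, and
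$$f(1)+f(-1)\ge2+J(f),\qquad g(1)+g(-1)\le2+J(g).$$
Using $R\ge4f-4g$ at $\pm1$, we obtain
$$\Lambda(R)\ge-2J(g)\ge0.$$

Hence $\Lambda(R)=0$ exactly when $g$ is affine on $[-1,1]$, $f$ is affine on each half of this interval, and $f(\pm1)=2g(\pm1)$. The nonzero convex ratios annihilated by $\Lambda$ are therefore the positive multiples of
$$R_u(x)=\frac{(1+|x|+2ux)^2}{1+ux},\qquad |u|<1.$$

Choose distinct $u_1,\dots,u_m\in(0,1)$ with $(1+u_i)/(1-u_i)\le\kappa$, and put $F=\sum_iR_{u_i}$. Since $\Lambda(F)=0$, every representation of $F$ as a sum of convex ratios consists of multiples of functions $R_u$. On $(0,1)$, $R_0$ is a polynomial, while for $u\ne0$ the function $R_u$ agrees with a rational function whose only finite pole is $-1/u$. Comparing poles shows that every $u_i$ must occur. ∎

## REFERENCES

1. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM Journal on Computing*, **41** (2012), pp. 1704–1721.
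2. C. R. Bector, Programming problems with convex fractional functions, *Operations Research*, **16** (1968), pp. 383–391.
3. A. Charnes, W. W. Cooper, Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, **9** (1962), pp. 181–186.
4. A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, Sparsifying sums of norms, arXiv:2305.09049.
5. A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, Sparsifying generalized linear models, arXiv:2311.18145.
6. C. H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of Web sources, *in* "Proceedings of the 41st Annual Symposium on Foundations of Computer Science", 2000, pp. 86–92.
7. R. T. Rockafellar, "Convex Analysis", Princeton University Press, Princeton, 1970.
8. J. Saunderson, Sparsification of sums with respect to convex cones, arXiv:2512.21812.
9. C. H. Scott, T. R. Jefferson, Duality for a sum of convex ratios, *Optimization*, **40** (1997), pp. 303–312.
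10. C. Vernicos, C. Walsh, Flag-approximability of convex bodies and volume growth of Hilbert geometries, arXiv:1809.09471.
11. G. Wanka, R. I. Boţ, Multiobjective duality for convex ratios, *Journal of Mathematical Analysis and Applications*, **275** (2002), pp. 354–368.
12. R. S. Wenocur, R. M. Dudley, Some special Vapnik–Chervonenkis classes, *Discrete Mathematics*, **33** (1981), pp. 313–318.
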